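# EXPONENTIAL LOWER BOUNDS FOR TRAJECTORIES OF TWO-STEP LAGRANGE-TYPE FUNCTIONS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Penalty and barrier methods follow the minimizers of an auxiliary function obtained by convolving the constraints and then the objective. We ask whether some choice of convolution makes this trajectory simple for all linear programs. The answer is negative in two settings: a fixed inner convolution with any strictly increasing outer one, and an additive outer convolution with an inner one that varies along a prescribed schedule converging to the constraint indicator. The inner convolution must be chosen before the problem and be increasing. It must either increase strictly on the feasible side or, subject to mild conditions, ignore inactive constraints. Convexity, smoothness, separability and self-concordance are not required. In each case we find a linear program with $d+2$ variables and $4d+8$ constraints on which a curve that follows the trajectory, even within a prescribed wide neighbourhood, visits at least half of the $2^d$ orthants defined by $d$ hyperplanes. We also show that Morrison's method with Newton updates, and in particular the LP-Newton method, can require exponentially many exact minimizations.

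Keywords: Auxiliary function; Convolution function; Central path; Total curvature; Linear programming; Morrison's method

## 1 INTRODUCTION

A constrained problem is often solved through a family of unconstrained ones [8]. Consider the problem $P(f,g)$:

> *minimize $f(x)$ subject to $g(x)\le 0$, $x\in\mathbb R^n$, where $g=(g^1,\dots,g^m)$.*

Evtushenko, Rubinov and Zhadan [7] organized a large part of this subject around *two-step* auxiliary functions

$$M(x)=\varphi\bigl(f(x)-\eta,\ \psi(g(x))\bigr).\tag{1}$$

The inner convolution $\psi$ merges the constraints, and the outer convolution $\varphi$ merges the result with the objective. Either may depend on a parameter $\omega$. Barrier functions, penalty functions, Morrison's function and the functions of the method of centres all have this form. One purpose of the scheme is the design of new numerical methods, a question which [7] leaves aside.

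As the parameters change, the minimizers of $M$ describe a trajectory leading to a solution, and a path-following method approximates it by a polygonal curve. It is natural to ask whether the freedom in (1) can be used to make the trajectory simple. Linear programming is the first test. Is there a convolution for which polynomially many segments in $m$ always suffice, whatever the coefficients? It would be a natural starting point for a strongly polynomial algorithm.

Negative answers are known for particular functions. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that the logarithmic barrier trajectory can have exponential total curvature and require exponentially many segments. Allamigeon, Gaubert and Vandame [3] extended the iteration bound to all self-concordant barriers; see also Zong, Lee and Yue [15]. Exponential examples are also known for parametric linear programming [14] and for certain regularization paths [10, 12]. Black [5] obtained lower bounds for whole families of simplex pivot rules. These arguments use self-concordance or explicit optimality conditions, and a general convolution provides neither.

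We show that monotonicity can take their place. Our results are as follows.

1. Let $\psi$ be fixed and increasing, of interior or exterior type (Assumption 5.1). For $m\ge4d+8$ there is a linear program on which the trajectory, together with a prescribed wide neighbourhood, passes through at least $2^{d-1}$ orthants (Theorem 5.1). The program does not depend on $\varphi$.
2. The same bound holds for continuous paths of approximate minimizers of $f+\psi(g;\omega)$, where the shape of $\psi$ may vary with $\omega$, subject to Assumptions 6.1 and 6.2 (Theorem 6.1).
3. For every monotone norm, Morrison's method with Newton updates can require $2^d/5$ exact minimizations on a program with $2d+5$ constraints (Theorem 7.1). This includes the LP-Newton method of [9], for which we know of no earlier superpolynomial bound on the number of Newton steps.

The first two results give $2^{\Omega(m)}$ segments and, in suitable affine coordinates, total curvature $2^{\Omega(m)}$.

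Our polytope is a variant of the one in [1], and it is related to the folding construction of [4]. Redundant constraints were used to bend the central path in [6]; we need only linearly many. The exterior cases adapt the mechanism of parametric examples such as [14]. The main new step is the exchange argument of Section 4. It compares two families of programs and shows that no increasing convolution can take shortcuts on both, without computing any trajectory.

The scope has limits. The convolution may depend on $m$, but it sees the problem only through $f(x)$ and $g(x)$. Thus we do not treat adaptive multiplier updates, or barriers built from the constraint matrix; self-concordant barriers of the latter kind are covered by [3]. Nor do we treat a general $\varphi$ combined with a varying $\psi$. As in [1], our coefficients have exponentially many digits, so there is no conflict with bounds polynomial in the input length.

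## 2 PRELIMINARIES

We use the following notation:

- $\rho$ is the optimal value of $P(f,g)$;
- $e_i$ is the $i$-th unit vector and $\mathbf 1$ is the vector of ones;
- $v\le v'$ and $v\ll v'$ denote coordinatewise weak and strict inequalities;
- $v_+=\max(v,0)$ and $v_-=\min(v,0)$, coordinatewise.

A function $\psi$ with values in $(-\infty,+\infty]$ is *increasing* if $v\le v'$ implies $\psi(v)\le\psi(v')$. It is *strictly increasing* if, in addition, $v\ll v'$ implies $\psi(v)<\psi(v')$.

For $\kappa\ge1$ put

$$[v]_\kappa=\kappa v_++\kappa^{-1}v_- .$$

This map multiplies violations by $\kappa$ and divides slacks by $\kappa$. We shall regard a point as an approximate minimizer if it is no worse than every competitor handicapped in this way. The case $\kappa=1$ gives exact minimizers.

**Definition 2.1.** *Let $\ell_1,\dots,\ell_d$ be affine functions with linearly independent linear parts. The $2^d$ open sets on which they have prescribed nonzero signs form a* **system of orthants**.

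The *total curvature* of a curve is the supremum, over inscribed polygonal lines, of the sum of their turning angles.

**Proposition 2.1.** *Let a continuous curve meet $N$ members of a system of $2^d$ orthants.*

1) *If the curve is polygonal, it has at least $(N-1)/d$ segments.*

2) *After a suitable invertible affine change of variables, its total curvature is at least $3\bigl((N-1)/d-1\bigr)$.*

*Proof.* Take one point in each of the $N$ orthants, and order these points along the curve. Consecutive points differ in at least one sign. Hence some $\ell_j$ alternates in sign on $s+1$ of them, where $s\ge(N-1)/d$.

An affine function changes sign at most once on a segment, which gives 1). For 2), take $\ell_j$ as a coordinate and stretch it. The $s-1$ turning angles of the polygonal line through the $s+1$ points tend to $\pi$. $\square$

An affine change of variables carries the trajectory of a linear program to the trajectory of the transformed program. So 2) yields a linear program whose trajectory has the stated curvature.

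## 3 A FOLDED POLYTOPE

Fix an integer $d\ge2$ and a number $T>1$. Put

$$D=2^{d+3},\qquad A=T^{2^{d+1}},\qquad \theta_j=T^{2^{d-j}}\ \ (1\le j\le d),\qquad\theta_{d+1}=1.$$

For $x=(x_0,\dots,x_{d+1})$ define affine functions

$$b_0=1,\qquad b_j=(x_{j-1}+b_{j-1})/\theta_j\quad(1\le j\le d).$$

Let $S(x)\in\mathbb R^{2d+4}$ have the components

$$\theta_jx_{j-1}-x_j,\quad \theta_jb_{j-1}-x_j\quad(1\le j\le d+1),\qquad x_{d+1},\qquad A-x_0,\tag{2}$$

and let

$$Q=\{x:S(x)\ge0\},\qquad Q_\varepsilon=\{x:S(x)\ge-\varepsilon\mathbf 1\}.$$

On $Q$ we have $0\le x_j\le\theta_jx_{j-1}$ and $0\le x_0\le A$. Thus $Q$ is a polytope, and it contains the origin. The sets $Q_\varepsilon$ are compact and decrease to $Q$ as $\varepsilon\downarrow0$.

Let $K$ be the set of the $2^d$ odd integers $k$ with $|k|<2^d$. For $k\in K$ define

$$n_0=k,\qquad n_j=2^{d-j}-|n_{j-1}|\quad(1\le j\le d).$$

By induction, $n_j$ is odd and $|n_j|<2^{d-j}$ for $j<d$. Hence $n_d=0$. Since $n_{j-1}=\pm(2^{d-j}-n_j)$, the signs of $n_0,\dots,n_{d-1}$ determine $k$. The linear parts of the functions $x_j-b_j$ form a triangular system. Therefore the sets

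$$O_k=\{x:\ n_j\,(x_j-b_j)>0,\ \ 0\le j<d\},\qquad k\in K,$$

are the distinct members of a system of $2^d$ orthants.

Next put $\alpha_j=T^{k+n_j}$ and $\beta_j=T^{k-n_j}$ for $0\le j\le d$, and $\alpha_{d+1}=T^k$. Then $\alpha_0=T^{2k}$, $\beta_0=1$, $\alpha_d=\beta_d=T^k$, and

$$\alpha_j=\theta_j\min(\alpha_{j-1},\beta_{j-1}),\qquad \beta_j=\theta_j^{-1}\max(\alpha_{j-1},\beta_{j-1}).\tag{3}$$

The first identity also holds for $j=d+1$. Let $\sigma(k)\gg0$ be the vector whose components, in the order of (2), are

$$\theta_j\alpha_{j-1},\quad\theta_j\beta_{j-1}\quad(1\le j\le d+1),\qquad T^k,\qquad A.$$

**Lemma 3.1.** *Let $L\ge1$ and $T\ge DL$. There is $\varepsilon>0$ such that the following statements hold for every $k\in K$.*

1) *There is a point $\xi=\xi(k)$ with $\xi_0=T^{2k}/4$, $\xi_{d+1}=T^k/D$ and $S(\xi)\ge\sigma(k)/D$.*

2) *If $x\in Q_\varepsilon$ and $x_0\le T^{2k}$, then $S(x)\ll D\sigma(k)$ and $x_0>-T^{2k}/4$.*

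3) *If $x\in Q_\varepsilon$, $x_0\le LT^{2k}$ and $x_{d+1}\ge T^k/L$, then $x\in O_k$.*

*Proof.* Take $\xi_j=2^{-j-2}\alpha_j$. By (3) and induction, $b_j(\xi)\ge2^{-j-2}\beta_j$. The two components of $S(\xi)$ with index $j$ are therefore at least $2^{-j-2}\theta_j\alpha_{j-1}$ and $2^{-j-2}\theta_j\beta_{j-1}$. Also $A-\xi_0\ge3A/4$. This proves 1).

It suffices to prove 2) and 3) for $x\in Q$. Their hypotheses define closed sets and their conclusions define open sets, so by compactness they persist on $Q_\varepsilon$ for small $\varepsilon$.

Let $x\in Q$ and $x_0\le\lambda T^{2k}$ with $\lambda\ge1$. Induction using (3) gives

$$0\le x_j\le2^j\lambda\alpha_j,\qquad 0<b_j\le2^j\lambda\beta_j\qquad(0\le j\le d).\tag{4}$$

For $\lambda=1$ we obtain $S(x)\le2^d\sigma(k)$, and 2) follows.

For 3), put $L_j=2^{d-j}L$. We show by downward induction that $x_j\ge\alpha_j/L_j$ and $b_j\ge\beta_j/L_j$. This holds for $j=d$, since $x_{d+1}\le\min(x_d,b_d)$.

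Suppose it holds for some $j\ge1$. Let $\mu$ and $\nu$ be the smaller and the larger of $\alpha_{j-1},\beta_{j-1}$. Then $\nu\ge T^2\mu$. Let $z$ be the one of $x_{j-1},b_{j-1}$ that corresponds to $\mu$, and let $z'$ be the other. The constraints and (3) give

$$z\ge x_j/\theta_j\ge\mu/L_j,\qquad z+z'=\theta_jb_j\ge\nu/L_j.$$

By (4) and $T^2>2^dL^2$, we also have $z\le2^{j-1}L\mu<\nu/(2L_j)$. Hence $z'>\nu/L_{j-1}>z$. This completes the induction step and shows that $x_{j-1}-b_{j-1}$ has the sign of $n_{j-1}$. $\square$

## 4 TEST PROBLEMS AND THE EXCHANGE PROPERTY

In Sections 4–6 we fix $\kappa\ge1$, put

$$B=2\kappa D^2,\qquad L=2\kappa DB,\qquad T=DL,$$

and take $\varepsilon$ from Lemma 3.1. For $c>0$ and $k,l\in K$ consider the linear programs

$$\begin{aligned}
P'_l:&\quad f'(x)=cT^{2l}x_0,&\quad g'(x)&=-\bigl(T^lS(x),\ Bx_{d+1}\sigma(l)\bigr),\\
P''_k:&\quad f''(x)=cT^{2k}x_0,&\quad g''(x)&=-\bigl(Bx_{d+1}\sigma(k),\ T^kS(x)\bigr).
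\end{aligned}$$

Each has $4d+8$ constraints, feasible set $Q$ and unique solution $x=0$. One block of constraints describes $Q$, and the other consists of multiples of $x_{d+1}\ge0$. The two families differ by an exchange of the blocks.

For a pair $(k,l)$ put

$$G=cT^{2k+2l},\qquad p=T^l\sigma(k),\qquad q=T^k\sigma(l),$$

$$v'=-\frac{(p,\,Bq)}{\kappa D},\qquad v''=-\frac{(Bp,\,q)}{\kappa D}.\tag{5}$$

The vectors $v',v''\ll0$ do not depend on $c$.

**Lemma 4.1 (exchange property).** *For the problems $P'_l$ and $P''_k$ the following hold.*

1) $f'(\xi(k))=f''(\xi(l))=G/4$, $\ [g'(\xi(k))]_\kappa\le v'$ *and* $[g''(\xi(l))]_\kappa\le v''$.

2) *If $x\in Q_\varepsilon\setminus O_k$ and $f'(x)\le G$, then $g'(x)\ge v''/2$ and $f'(x)>-G/4$.*

3) *If $x\in Q_\varepsilon\setminus O_l$ and $f''(x)\le G$, then $g''(x)\ge v'/2$ and $f''(x)>-G/4$.*

*Proof.* Statement 1) follows from Lemma 3.1, 1).

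In 2) we have $x_0\le T^{2k}$. Thus $S(x)\le D\sigma(k)$ and $f'(x)>-G/4$. Since $x\notin O_k$, Lemma 3.1, 3) gives $x_{d+1}<T^k/L$. Consequently

$$g'(x)\ge-\bigl(Dp,\ Bq/L\bigr)=v''/2 .$$

Statement 3) is symmetric. $\square$

So a point that misses its orthant in one problem has worse slacks, in every coordinate, than a handicapped competitor in the other problem.

For exterior functions one problem will suffice. Given $\gamma>0$, let $\tau=A^{-2}$ and

$$P^e:\quad f(x)=-x_{d+1},\qquad g(x)=\bigl(\gamma(x_0-\tau),\ -S(x)\bigr).\tag{6}$$

It has $2d+5$ constraints. Put $\eta_k=-T^k/(2D)$.

**Lemma 4.2.** *For $P^e$ and $k\in K$ we have $f(\xi(k))=2\eta_k<\eta_k<\rho$. The first component of $g(\xi(k))$ is positive and the others are negative. If*

$$x\in Q_\varepsilon,\qquad f(x)\le\eta_k,\qquad g^1(x)\le\kappa g^1(\xi(k)),$$

*then $x\in O_k$.*

*Proof.* Feasible points satisfy $x_{d+1}\le\theta_1\cdots\theta_d\,\tau<T^k/(2D)$, so $\eta_k<\rho$. The signs of the constraints follow from $T^{2k}/4>\tau$ and $S(\xi(k))\gg0$. The displayed conditions give $x_0\le\kappa T^{2k}/4$ and $x_{d+1}\ge T^k/(2D)$, so Lemma 3.1, 3) applies. $\square$

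If $m$ exceeds the number of constraints in a test problem, we repeat its last constraint. All assumptions below are preserved when the last arguments of $\psi$ are identified. We may therefore assume in the proofs that the two numbers are equal.

## 5 AUXILIARY FUNCTIONS WITH A FIXED INNER CONVOLUTION

**Assumption 5.1.** *The function $\psi:\mathbb R^m\to(-\infty,+\infty]$ is increasing and has one of the following properties.*

(I) *$\psi(v)<\psi(w)$ whenever $v\ll0$ and either $v\ll w$ or $w\not\le0$.*

(E) *$\psi(v)=\psi(v_+)$ for all $v$, and $\psi(v)>\psi(0)$ for $v\not\le0$. The function $t\mapsto\psi(te_1)$ is finite, continuous and strictly increasing on $[0,+\infty)$.*

Property (I) holds for every increasing strictly interior or strictly common convolution in the sense of [7] that increases strictly on the negative orthant. Examples are the logarithmic and inverse barriers, $\max_iv^i$, and the negative geometric mean of the slacks extended by zero. Property (E) holds for $\|v_+\|_p$ with $0<p\le\infty$.

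Define

$$Z_\kappa(\eta)=\bigl\{x:\ f(x)\le\eta,\ \ \psi(g(x))\le\psi([g(y)]_\kappa)\ \text{ whenever } f(y)<\eta\bigr\}.$$

This set contains all minimizers of $\psi(g(x))$ subject to $f(x)\le\eta$.

Suppose that $x$ minimizes (1) with a strictly increasing $\varphi$, which may depend on any parameters. No point improves both arguments of $\varphi$, so $x\in Z_1(f(x))$. The sets $Z_\kappa(\eta)$ therefore describe the trajectories of all such outer convolutions at once.

**Theorem 5.1.** *Let $d\ge2$, $\kappa\ge1$, and let Assumption 5.1 hold.*

1) *In case* (I), *let $m\ge4d+8$. There are a linear program with $d+2$ variables and $m$ constraints, and $2^{d-1}$ levels $\eta>\rho$, such that the sets $Z_\kappa(\eta)$ lie in pairwise different orthants $O_k$. The program belongs to a list of $2^{d+1}$ programs that does not depend on $\psi$.*

2) *In case* (E), *let $m\ge2d+5$. There are a linear program with $d+2$ variables and $m$ constraints, and $2^d$ levels $\eta<\rho$, such that the sets $Z_\kappa(\eta)$ lie in pairwise different orthants $O_k$.*

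*If $\psi$ is lower semicontinuous, these sets are nonempty.*

*Proof.* 1) Take $c=1$ and fix a pair $(k,l)$.

Suppose that $\psi(v')\le\psi(v'')$, and let $x\in Z_\kappa(G)$ for the problem $P'_l$. Comparison with $\xi(k)$ gives $\psi(g'(x))\le\psi(v')$. By (I), $x$ is feasible and

$$\psi(g'(x))\le\psi(v')\le\psi(v'')<\psi(v''/2).$$

Hence the inequality $g'(x)\ge v''/2$ is false, and Lemma 4.1, 2) gives $x\in O_k$. Thus $Z_\kappa(G)\subset O_k$ for $P'_l$.

If instead $\psi(v'')<\psi(v')$, the symmetric argument gives $Z_\kappa(G)\subset O_l$ for $P''_k$.

Each pair $(k,l)$ therefore assigns either $O_k$ to $P'_l$ or $O_l$ to $P''_k$. These are $4^d$ distinct assignments among $2^{d+1}$ problems. Some problem receives at least $2^{d-1}$ orthants.

2) In $P^e$ choose $\gamma$ so small that

$$\psi\bigl(\kappa g^1(\xi(k))\,e_1\bigr)<\psi(\varepsilon e_i)\qquad\text{for all }k\in K\text{ and all }i.$$

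Let $x\in Z_\kappa(\eta_k)$. Comparison with $\xi(k)$ gives

$$\psi(g(x)_+)\le\psi\bigl(\kappa g^1(\xi(k))\,e_1\bigr).$$

By monotonicity, $g(x)\ll\varepsilon\mathbf 1$, so $x\in Q_\varepsilon$. By strict increase along $e_1$, we have $g^1(x)\le\kappa g^1(\xi(k))$. Lemma 4.2 gives $x\in O_k$.

In both cases the relevant sublevel sets of $\psi(g(\cdot))$ are bounded. The last assertion follows. $\square$

**Corollary 5.1.** *For the programs of Theorem 5.1, let a continuous curve meet $Z_\kappa(\eta)$ at each of the indicated levels. If it is polygonal, it has at least $(2^{d-1}-1)/d$ segments. In suitable affine coordinates its total curvature is at least $3\bigl((2^{d-1}-1)/d-1\bigr)$.*

This follows from Proposition 2.1. In case (I) it applies to every continuous curve of points $x\in Z_\kappa(f(x))$ that starts at a minimizer of $\psi(g(\cdot))$ and tends to the solution. Indeed, the starting point belongs to $Z_\kappa(\eta)$ for all higher levels, and the curve crosses all lower levels above $\rho$.

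**Remark 5.1.** For $\kappa\ge m$, the order $2^{\Theta(m)}$ is exact in case (I). This follows from the max central path idea of [2]. Consider a bounded, strictly feasible program. For each $i$, a maximizer of $-g^i$ over $\{g\le0,\ f\le\eta\}$ can be chosen continuous and piecewise linear in $\eta$, with at most $2^m$ pieces. At the mean of these $m$ maximizers, each slack is at least $1/m$ of its maximum. The mean therefore lies in $Z_m(\eta)$ for $\eta>\rho$, and it has at most $m2^m$ pieces.

## 6 INNER CONVOLUTIONS DEPENDING ON A PARAMETER

One might try to avoid Theorem 5.1 by changing the weights or the shape of $\psi$ during the computation. Consider

$$M(x,\omega)=f(x)+\psi(g(x);\omega),\qquad\omega\ge1.$$

The first assumption says that the added term tends to the indicator of the constraints, with at least linear growth outside.

**Assumption 6.1.** *Each $\psi(\cdot;\omega):\mathbb R^m\to(-\infty,+\infty]$ is increasing. As $\omega\to+\infty$:*

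1) *$\psi(v;\omega)\to0$ for every $v\ll0$;*

2) *$\inf\{\psi(v;\omega)/\max_iv^i:\ \max_iv^i\ge\delta\}\to+\infty$ for every $\delta>0$.*

**Assumption 6.2.** *One of the following holds.*

(I′) *Each $\psi(\cdot;\omega)$ is finite and strictly increasing on $\{v\ll0\}$.*

(E′) *Each $\psi(\cdot;\omega)$ is finite and continuous, and $\psi(0;\omega)=0$. There are numbers $\delta(\omega)\ge0$, tending to zero, such that $\psi(v;\omega)=\psi(\max(v,-\delta(\omega)\mathbf 1);\omega)$ for all $v$.*

Both assumptions hold, with (I′), for logarithmic or inverse barriers with arbitrary positive weights $\mu^i(\omega)\to0$. They also hold for the exponential penalty and the modified barrier,

$$\omega^{-1}\sum_i\exp(\omega v^i),\qquad-\omega^{-1}\sum_i\log(1-\omega v^i).$$

Barriers are taken to be $+\infty$ outside their domains. Examples with (E′) are $\omega\|v_+\|_p^a$ for $a\ge1$, and the augmented Lagrangian term

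$$(2\omega)^{-1}\sum_i\bigl((\lambda^i+\omega v^i)_+^2-(\lambda^i)^2\bigr)$$

with fixed $\lambda\ge0$.

Put

$$N_\kappa(\omega)=\bigl\{x:\ M(x,\omega)\le f(y)+\psi([g(y)]_\kappa;\omega)\ \text{ for all }y\bigr\}.$$

For the logarithmic barrier with weight $1/\omega$, this is the set where $M(\cdot,\omega)$ is within $(m\log\kappa)/\omega$ of its minimum.

**Definition 6.1.** *A* **$\kappa$-path up to $\omega_1$** *is a continuous map $t\mapsto(x(t),\omega(t))$ on $[0,1]$ such that $\omega(t)$ is nondecreasing, $\omega(0)=1$, $\omega(1)=\omega_1$, and $x(t)\in N_\kappa(\omega(t))$.*

In particular, a continuous trajectory of exact minimizers is a $\kappa$-path for every $\kappa$.

**Theorem 6.1.** *Let $d\ge2$, $\kappa\ge1$, and let Assumptions 6.1 and 6.2 hold. Suppose that $m\ge4d+8$ in case* (I′) *and $m\ge2d+5$ in case* (E′).

*Then there are a linear program with $d+2$ variables and $m$ constraints, and a number $\omega_1$, such that every $\kappa$-path up to $\omega_1$ meets at least $2^{d-1}$ of the orthants $O_k$. In case* (E′) *it meets all of them. Hence the bounds of Corollary 5.1 hold for every such path.*

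We first show that approximate minimizers eventually stay near $Q$, uniformly in the scale factors.

**Lemma 6.1.** *Consider the problems $P'_l,P''_k$ with $0<c\le1$ in case* (I′), *and $P^e$ with $0<\gamma\le1$ in case* (E′). *There is $\omega_0$, independent of $c,\gamma,k,l$, such that $N_\kappa(\omega)\subset Q_\varepsilon$ for all $\omega\ge\omega_0$.*

*Proof.* By Hoffman's bound [11], the distance from $x$ to $Q$ is at most a constant times the largest violation of $S(x)\ge0$. Since $Q$ is bounded, there are $\delta,C>0$, common to all these problems, such that

$$\max_ig^i(x)\ge\delta,\qquad|f(x)|\le C\max_ig^i(x)\qquad(x\notin Q_\varepsilon).$$

By Assumption 6.1, 2), $M(x,\omega)\to+\infty$ uniformly outside $Q_\varepsilon$.

On $N_\kappa(\omega)$, however, $M$ is uniformly bounded above for large $\omega$. In case (I′), compare with any $\xi(k)$ and use Assumption 6.1, 1). In case (E′), comparison with $y=0$ gives $M\le0$. $\square$

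*Proof of Theorem 6.1.* **Case (I′).** For each pair $(k,l)$, with the vectors (5), put

$$\Delta(\omega)=\psi(v'/2;\omega)-\psi(v';\omega)+\psi(v''/2;\omega)-\psi(v'';\omega)>0 .$$

Choose $c\le1$ so small that $G<\Delta(\omega_0)$ for every pair.

There is $C>0$ such that $g'(x),g''(x)\ge-C\mathbf 1$ on $Q_\varepsilon$ for all the problems. For $P'_l$, $\omega\ge\omega_0$ and $x\in N_\kappa(\omega)$, we therefore have

$$f'(x)\le G/4+\psi(v';\omega)-\psi(-C\mathbf 1;\omega).$$

The same bound holds for $P''_k$ with $v''$ in place of $v'$. By Assumption 6.1, 1), we can choose $\omega_1>\omega_0$ at which these bounds are at most $G$ for every pair.

Suppose that each of the $2^{d+1}$ problems has a $\kappa$-path up to $\omega_1$ meeting fewer than $2^{d-1}$ orthants. Fix such paths. We claim that, for every $(k,l)$,

$$\text{the path of }P'_l\text{ meets }O_k,\quad\text{or the path of }P''_k\text{ meets }O_l.\tag{7}$$

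This gives $4^d$ distinct incidences between paths and orthants, which contradicts the choice of the paths.

To prove (7), let $\Omega'$ be the set of $\omega\in[\omega_0,\omega_1]$ at which the path of $P'_l$ has a point with $f'\le G$. Define $\Omega''$ in the same way for $P''_k$. Both sets are compact and contain $\omega_1$. Let $\omega_*=\min(\Omega'\cap\Omega'')$. Take points $x',x''$ of the two paths at $\omega_*$ with $f'(x')\le G$ and $f''(x'')\le G$.

If $\omega_*>\omega_0$, one of these inequalities can be made an equality. Indeed, some sequence increasing to $\omega_*$ avoids one of the two sets, say $\Omega'$. By continuity, the first path has a point at $\omega_*$ with $f'\ge G$. The set $\{t:\omega(t)=\omega_*\}$ is an interval, so the path also has such a point with $f'=G$.

Assume that $x'\notin O_k$ and $x''\notin O_l$. Lemmas 6.1 and 4.1 give

$$\begin{aligned}
f'(x')+\psi(v''/2;\omega_*)&\le G/4+\psi(v';\omega_*),\\
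f''(x'')+\psi(v'/2;\omega_*)&\le G/4+\psi(v'';\omega_*).
\end{aligned}$$

Adding them, we obtain

$$f'(x')+f''(x'')+\Delta(\omega_*)\le G/2.\tag{8}$$

Both objective values exceed $-G/4$. If $\omega_*=\omega_0$, then (8) contradicts $\Delta(\omega_0)>G$. If $\omega_*>\omega_0$, the two values sum to more than $3G/4$, which again contradicts (8). This proves (7).

**Case (E′).** Consider $P^e$ and put

$$\pi(s;\omega)=\psi\bigl((s,-\delta(\omega),\dots,-\delta(\omega));\omega\bigr).$$

Then $\psi(v;\omega)\ge\pi(v^1;\omega)$ for all $v$, with equality if $v^i\le-\delta(\omega)$ for $i\ge2$.

Increase $\omega_0$ so that $S(\xi(k))/\kappa\ge\delta(\omega)\mathbf 1$ for all $k$ and all $\omega\ge\omega_0$. For such $\omega$ and $x\in N_\kappa(\omega)$, comparison with $\xi(k)$ gives

$$f(x)+\pi(g^1(x);\omega)\le2\eta_k+\pi\bigl(\kappa g^1(\xi(k));\omega\bigr).\tag{9}$$

As $\gamma\to0$, the function $g^1$ tends to zero uniformly on $Q_\varepsilon$. By (9) and continuity of $\pi(\cdot;\omega_0)$, we can fix $\gamma$ so that $f<\eta_k$ on $N_\kappa(\omega_0)$ for all $k$.

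On $N_\kappa(\omega)\subset Q_\varepsilon$ we have $\psi(g(x);\omega)\le-f(x)$, and the right side is bounded. By Assumption 6.1, 2), the constraint violations tend to zero uniformly as $\omega\to\infty$. Since $\eta_k<\rho$, compactness gives $\omega_1>\omega_0$ such that $f>\eta_k$ on $N_\kappa(\omega_1)$ for all $k$.

Every path thus contains, for each $k$, a point with $f(x)=\eta_k$ and $\omega\ge\omega_0$. As $\eta_k<0$, inequality (9) forces $g^1(x)<\kappa g^1(\xi(k))$. Lemma 4.2 gives $x\in O_k$. $\square$

## 7 MORRISON'S FUNCTION AND THE LP-NEWTON METHOD

We now consider a method that minimizes each auxiliary function exactly and jumps between the minimizers. Let $\|\cdot\|$ be a norm on $\mathbb R^{1+m}$ that is increasing on the nonnegative orthant. For a linear program, and a closed convex set $Y$ containing its feasible set, put

$$\Phi(\eta)=\inf_{x\in Y}\bigl\|(f(x)-\eta,\ g(x))_+\bigr\|.$$

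This function is convex, is positive for $\eta<\rho$, and vanishes at $\rho$. Methods of Morrison type [13] approach its root from below. We allow any update that does not exceed the Newton step:

$$\eta^{(i+1)}\le\eta^{(i)}-\Phi(\eta^{(i)})/s_i,\qquad s_i\in\partial\Phi(\eta^{(i)}).\tag{10}$$

**Theorem 7.1.** *Let $d\ge2$, $m\ge2d+5$, and let the norm be as above. There are a linear program with $d+2$ variables and $m$ constraints, a polytope $Q$ containing its feasible set, and $\bar\eta<\rho$, with the following property. For every closed convex $Y\supset Q$, a sequence (10) with $\eta^{(0)}\le\bar\eta$ needs at least $2^d/5$ steps to reach $\rho$.*

*Proof.* Choose $T>2D$ so large that $\|z\|_\infty/T\le\|z\|\le T\|z\|_\infty$. Apply Lemma 3.1 with $L=1$. Take the problem (6) with $\tau=0$ and

$$\gamma A\le\min\bigl(\varepsilon,\ T^{-2^d}\bigr).$$

Then $\rho=0$. Write $F(\delta)=\Phi(-\delta)$ and $J=2^d-2$. We claim that

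$$\gamma T^{2j-3}\le F(T^j)\le\gamma T^{2j+3}\qquad\text{for even }j\text{ with }|j|\le J.\tag{11}$$

For the upper bound use $\xi(j+1)$. Its last coordinate is at least $T^j$, and its only positive residual is $\gamma T^{2j+2}/4$.

The infimum defining $F(T^j)$ is attained, since the sublevel sets are compact. At a minimizer every residual is at most $\gamma T^{2j+4}\le\gamma A$. Hence $x\in Q_\varepsilon$ and $x_{d+1}\ge T^j/2>DT^{j-1}$. Lemma 3.1, 2), with $k=j-1$, now shows that $x_0>T^{2j-2}$. The residual $\gamma x_0$ gives the lower bound in (11).

Let $j$ be even with $-J+8\le j\le J$, and let $\delta\ge T^j$. Let $\delta'$ be the zero of a supporting line of $F$ at $\delta$. Since $F(0)=0$, we have $\delta'\ge0$, and $F(\delta)/\delta$ is nondecreasing. If $\delta'\le T^{j-10}$, then

$$F(T^{j-8})\ge F(\delta)\,\frac{T^{j-8}-\delta'}{\delta-\delta'}\ge\frac{F(T^j)}{T^j}\cdot\frac{T^{j-8}}2\ge\frac{\gamma T^{2j-11}}2 .$$

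This contradicts the bound $F(T^{j-8})\le\gamma T^{2j-13}$ in (11). Thus $\delta'>T^{j-10}$.

Take $\bar\eta=-T^J$. By induction, $-\eta^{(i)}\ge T^{J-10i}>0$ whenever $5i\le2^d-1$. $\square$

The LP-Newton method of Fujishige, Hayashi, Yamashita and Zimmermann [9] maximizes a linear function over a box subject to linear equations. The objective and the residuals of the equations map the box onto a zonotope. The method starts on the objective axis, at the maximum of the objective over the box. At each step it takes the Euclidean projection of the current point onto the zonotope and intersects the resulting supporting hyperplane with the axis.

**Corollary 7.1.** *For every $d\ge2$ there is a problem with $3d+6$ variables on which the LP-Newton method makes at least $2^d/5$ steps.*

*Proof.* Use the data of Theorem 7.1 for the Euclidean norm and $m=2d+5$. Let $Y\supset Q$ be a box in the nonnegative orthant, and let $S\le C\mathbf 1$ on $Y$. Consider

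$$x_{d+1}\to\max\quad\text{subject to}\quad\gamma x_0=0,\quad S(x)-w=0,\quad x\in Y,\quad0\le w\le C\mathbf 1 .$$

For $\delta\ge0$, the squared distance from $(\delta,0,0)$ to the zonotope is

$$\min_{x\in Y}\ \bigl\{(\delta-x_{d+1})^2+\gamma^2x_0^2+\|S(x)_-\|_2^2\bigr\}.$$

If $x_{d+1}>\delta$, we can shrink $x$ towards $0\in Q$ until $x_{d+1}=\delta$, without increasing the last two terms. Hence the distance equals $F(\delta)$.

The signed distance to the supporting hyperplane, restricted to the axis, is a supporting line of $F$ at $\delta$. Each step is therefore a Newton step (10). The initial value is at least $\xi_{d+1}(2^d-1)\ge T^J$, so Theorem 7.1 applies. $\square$

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig (2018). Log-barrier interior point methods are not strongly polynomial, *SIAM J. Applied Algebra and Geometry*, **2**, 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh (2022). Interior point methods are not worse than simplex. In: *Proceedings of FOCS 2022*.

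[3] X. Allamigeon, S. Gaubert and N. Vandame (2022). No self-concordant barrier interior point method is strongly polynomial. In: *Proceedings of STOC 2022*. arXiv:2201.02186.

[4] A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone, *Mathematics of Operations Research*, **26**, 193–205.

[5] A.E. Black (2024). Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886.

[6] A. Deza, E. Nematollahi and T. Terlaky (2008). How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Mathematical Programming*, **113**, 1–14.

[7] Yu.G. Evtushenko, A.M. Rubinov and V.G. Zhadan (2001). General Lagrange-type functions in constrained global optimization. Part I: Auxiliary functions and optimality conditions, *Optimization Methods and Software*, **16**, 193–230.

[8] A.V. Fiacco and G.P. McCormick (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York.

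[9] S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann (2009). Zonotopes and the LP-Newton method, *Optimization and Engineering*, **10**, 193–205.

[10] B. Gärtner, M. Jaggi and C. Maria (2012). An exponential lower bound on the complexity of regularization paths, *J. Computational Geometry*, **3**, 168–195.

[11] A.J. Hoffman (1952). On approximate solutions of systems of linear inequalities, *J. Research of the National Bureau of Standards*, **49**, 263–265.

[12] J. Mairal and B. Yu (2012). Complexity analysis of the Lasso regularization path. In: *Proceedings of ICML 2012*.

[13] D.D. Morrison (1968). Optimization by least squares, *SIAM J. Numerical Analysis*, **5**, 83–88.

[14] K.G. Murty (1980). Computational complexity of parametric linear programming, *Mathematical Programming*, **19**, 213–219.

[15] M. Zong, Y.T. Lee and M.-C. Yue (2022). Short-step methods are not strongly polynomial-time. arXiv:2201.02768.
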